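# The Cost of Parallel Speedups over Accelerated Entropic Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated entropic descent minimizes a convex, $L$-smooth function in the $\ell_1$ geometry over the $n$-simplex, with error $O(L\ln n/k^2)$ after $k$ gradient evaluations. We study how far this rate can be improved when each of the $k$ rounds may evaluate $B$ gradients in parallel. The objective is smooth on $\mathbb R^n$ and may be queried anywhere.

For deterministic methods, we show that the minimax error is $L/(k^2\ln(2B))$ up to powers of $\ln n$, provided $n$ exceeds a fixed polynomial in $k$ and $\ln B$. Thus even $n^{100}$ queries per round leave the exponent unchanged. For randomized methods, we give an algorithm with error $L/(k^2\sqrt B)$ up to logarithmic factors, for every $B\le k^2$. We also prove a lower bound of order $L/(k^2B)$ when $n$ exceeds a fixed polynomial in $kB$. In high dimension, randomization therefore reduces the cost of a polynomial speedup from exponential to polynomial, but the number of rounds and the number of queries cannot both be near their minimum.

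## 1 Introduction

Krichene, Bayen and Bartlett [2015] derive accelerated mirror descent from an energy function. Their main example is accelerated entropic descent on the simplex $\Delta=\{x\in\mathbb R^n_+:\sum_ix_i=1\}$. The natural objectives for this example form the class $\mathcal F_L$ of convex differentiable functions $f:\mathbb R^n\to\mathbb R$ with
$$\|\nabla f(x)-\nabla f(y)\|_\infty\le L\|x-y\|_1 .$$
Write $f^\star=\min_\Delta f$ and assume $n\ge3$. Their rate is $O(L\ln n/k^2)$, up to an initialization term. We will use the version of Nesterov [2005, Theorem 2]: $k$ sequential gradient evaluations produce $\hat x\in\Delta$ with
$$f(\hat x)-f^\star\le 4L\ln n/k^2. \tag{1}$$
Guzmán and Nemirovski [2015] show that in high dimension, deterministic sequential methods can improve on (1) only by logarithmic factors. We ask how many parallel queries it takes to do better.

In each of $k$ rounds, a *$(k,B)$-method* chooses at most $B$ points of $\mathbb R^n$, based on the earlier answers, and receives $f$ and $\nabla f$ at these points. It then outputs $\hat x\in\Delta$. Only queries are counted. Let $\mathcal E^{\rm det}(k,B)$ be the minimax value of $f(\hat x)-f^\star$ over deterministic methods and $f\in\mathcal F_L$. Let $\mathcal E^{\rm ran}(k,B)$ be the minimax expected error of randomized methods. The letters $c,C$ denote positive absolute constants.

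Our first two results determine the deterministic error, including for batches much larger than the dimension.

**Theorem 1.** If $n\ge Ck^6\ln^4(2kB)$, then
$$\mathcal E^{\rm det}(k,B)\ge c\,\frac{L\min\{k,\ln n\}}{k^2\ln(2kB)}.$$

**Theorem 2.** For all $k,B\ge1$,
$$\mathcal E^{\rm det}(k,B)\le C\,\frac{L\ln^2n}{k^2\ln(nB)}.$$

When Theorem 1 applies and $k\ge\ln n$, the two bounds differ by a factor $O(\ln n)$. For randomized methods, the dependence on $B$ is polynomial.

**Theorem 3.** Suppose a randomized method uses $k$ rounds and at most $W$ queries in total, and $n\ge(240W)^4$. Then its expected error on some $f\in\mathcal F_L$ is at least $cL/(kW)$. In particular, if $n\ge(240kB)^4$,
$$\mathcal E^{\rm ran}(k,B)\ge c\,\frac{L}{k^2B}.$$

**Theorem 4.** For all $k\ge1$ and $1\le B\le k^2$,
$$\mathcal E^{\rm ran}(k,B)\le C\,\frac{L\ln^2n\,\ln(2k)}{k^2\sqrt B}.$$

To interpret these bounds, take $L=1$ and $n=\lceil\varepsilon^{-5}\rceil$, and let tildes hide powers of $\ln(1/\varepsilon)$. Suppose we want error $\varepsilon$ in $\varepsilon^{-1/2}/s$ rounds, where the speedup is $s=\varepsilon^{-\beta}$ for a fixed $0<\beta<1/6$. The batch size needed is as follows.

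| Methods | Necessary | Sufficient |
|---|---|---|
| deterministic | $\exp(\tilde\Omega(s^2))$ | $\exp(\tilde O(s^2))$ |
| randomized | $\Omega(s^2)$ | $\tilde O(s^4)$ |

In the same regime, $\tilde O(\varepsilon^{-1/2})$ queries suffice by (1), and $\tilde O(\varepsilon^{-1/3})$ rounds suffice by Theorem 4. No method achieves both, since Theorem 3 forces the product to be $\Omega(1/\varepsilon)$. A method that spends about as many queries as accelerated entropic descent also needs about as many rounds.

The parallel oracle model is due to Nemirovski [1994]. For nonsmooth Euclidean problems, Duchi et al. [2012] and Bubeck et al. [2019] use randomized smoothing to obtain speedups that vanish in high dimension. Carmon et al. [2023] match the depth of the latter work with essentially the query count of stochastic gradient descent, by reweighting Gaussian samples. Theorem 3 shows that on the simplex, speedups cannot be free in this sense. Applying the sequential lower bound to all $kB$ queries gives only about $L/(kB)^2$, which would allow linear speedup.

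The closest lower bounds are those of Diakonikolas and Guzmán [2020], who rule out polynomial speedups in many high-dimensional $\ell_p$ settings. For smooth problems on the $\ell_1$ ball, their Table 1 states a lower bound of $\tilde\Omega(\varepsilon^{-2/5})$ rounds and leaves a gap to $\varepsilon^{-1/2}$. Theorem 1 gives the exponent $1/2$ for deterministic methods on the simplex. For randomized methods, Theorem 4 implies that the exponent $2/5$ cannot hold with unrestricted queries, because the $\ell_1$ ball is the image of a simplex under $(x,x')\mapsto x-x'$. Their formal model confines queries to the feasible set, although the bounds are described as robust to enlarging that set. We do not use their result.

Section 2 contains two auxiliary lemmas, and Sections 3 and 4 prove the lower bounds. In Section 5, we extend the energy argument of Krichene et al. to steps that use a batch of tangent planes. Sections 6 and 7 derive the upper bounds from it.

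## 2 Smoothed maximum and random sign vectors

In this section, we collect the tools used in both lower bounds. As in Guzmán and Nemirovski [2015], the hard functions are smoothed maxima in which low pieces have no influence. We obtain the smoothing by conjugating a shifted entropy, of the kind Krichene et al. use as a regularizer.

Fix an integer $M\ge2$, and let
$$\omega=\ln(1+M),\qquad \psi(t)=(t+1/M)\ln(1+Mt).$$
For a nonempty set $J$ with $|J|\le M$, let $\Delta_J$ be the simplex on $J$, and define
$$\Phi_J(u)=\max_{\pi\in\Delta_J}\ \langle\pi,u\rangle-\sum_{j\in J}\psi(\pi_j).$$

**Lemma 1.** Let $u_j\in\mathcal F_H$ satisfy $\|\nabla u_j\|_\infty\le G$ for $j\in J$, and let $F(y)=\Phi_J((u_j(y))_{j\in J})$. Then:

(i) $F\in\mathcal F_{2G^2+H}$.

(ii) $\max_ju_j-2\omega\le F\le\max_ju_j$.

(iii) Deleting any indices $j$ with $u_j(y)\le\max_iu_i(y)-\omega$ changes neither $F(y)$ nor $\nabla F(y)$.

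*Proof.* We have $\psi''(t)=1/(t+1/M)$ and $\sum_j(\pi_j+1/M)\le2$. By Cauchy–Schwarz, $\sum_j\psi(\pi_j)$ is $\frac12$-strongly convex in $\ell_1$. Thus the maximizer $\pi=\nabla\Phi_J(u)$ is unique and is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Since $\Phi_J$ is convex and monotone, and $\nabla F=\sum_j\pi_j\nabla u_j$, (i) follows.

Claim (ii) follows from $0\le\sum_j\psi(\pi_j)\le2\omega$.

If $\pi_j>0$, optimality gives, for every $i$,
$$u_i-u_j\le\psi'(\pi_i)-\psi'(\pi_j)=\ln\frac{1+M\pi_i}{1+M\pi_j}<\omega .$$
So the indices in (iii) have zero weight. Since $\psi(0)=0$, deleting them has no effect. ∎

**Lemma 2.** Let $n\ge(30N)^4$, let $g_1,\dots,g_N$ be independent and uniform on $\{\pm1\}^n$, and define $\gamma>0$ by
$$\gamma^2=\min\Big\{1,\frac{\ln n}{2N}\Big\}.$$
With probability at least $49/50$, there is $x^\circ\in\Delta$ such that
$$\max_s\langle g_s,x^\circ\rangle\le-\gamma/3,\qquad \|x^\circ\|_2^2\le400/\sqrt n .$$

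*Proof.* The weights $\lambda_i=\prod_s(1-\gamma g_{si})\ge0$ are independent, with
$$\mathbb E\lambda_i=1,\qquad \mathbb E\lambda_ig_{si}=-\gamma,\qquad \mathbb E\lambda_i^2=(1+\gamma^2)^N\le\sqrt n .$$
We use Chebyshev's and Markov's inequalities, together with $\gamma^2\ge1/N$. Except with probability $(4+4N^2)/\sqrt n+1/100\le1/50$,
$$\Big|\frac1n\sum_i\lambda_i-1\Big|\le\frac12,\qquad \max_s\frac1n\sum_i\lambda_ig_{si}\le-\frac\gamma2,\qquad \frac1n\sum_i\lambda_i^2\le100\sqrt n .$$
Take $x^\circ=\lambda/\sum_i\lambda_i$. ∎

## 3 Proof of Theorem 1

When $B>n$, a new direction cannot be hidden by making it orthogonal to the queries. We instead attach one piece to each query. A Bregman divergence then absorbs the correlation of the new direction with the other queries.

Let $N=k+1$ and $M=NB$, with $\omega$ and $\gamma$ as in Section 2, and let $R=30N\omega/\gamma$. Since $R^2\le900N^3\omega^2$, the assumption on $n$ ensures that $n\ge(30N)^4$ and $\sqrt n\ge400R^2$. We construct $F\in\mathcal F_{36}$ and set
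$$f(x)=\frac{L}{36R^2}F(Rx).$$
All queries below are written in the variable $y=Rx$.

Define $h(y)=\sum_i\ln\cosh y_i$ and $\chi=\nabla h$, the coordinatewise hyperbolic tangent. The function $h$ is convex and $1$-smooth in $\ell_2$, so $0\le h(y)\le\frac12\|y\|_2^2$ and
$$D_h(y,p):=h(y)-h(p)-\langle\chi(p),y-p\rangle\ge\tfrac12\|\chi(y)-\chi(p)\|_2^2. \tag{2}$$
With $g_s$ as in Lemma 2, define for $p\in\mathbb R^n$
$$u_{s,p}(y)=3h(y)-D_h(y,p)+\langle g_s,\chi(y)-\chi(p)\rangle-7s\omega .$$
Its $i$th partial derivative is $2\tanh y_i+\tanh p_i+g_{si}\operatorname{sech}^2y_i$, which is at most $4$ in absolute value. Its Hessian is diagonal, with entries
$$2\operatorname{sech}^2y_i\,(1-g_{si}\tanh y_i)\in[0,4].$$
Thus Lemma 1 applies with $G=H=4$.

**The interaction.** Fix a deterministic method, extended arbitrarily to transcripts on which it is undefined. We may assume that its query set $Q_t$ in round $t$ is nonempty. We answer round $t$ using
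$$F_t=\Phi_{J_t}\big((u_{s,p})_{(s,p)\in J_t}\big),\qquad J_t=\{(s,p):s\le t,\ p\in Q_s\}.$$
Let $Q_N=\{\hat y\}$ contain the rescaled output, and let $F=F_N\in\mathcal F_{36}$.

The sets $Q_1,\dots,Q_s$ depend only on $g_1,\dots,g_{s-1}$. For fixed $v$, we have $\mathbb Ee^{\langle g_s,v\rangle/2}\le e^{\|v\|_2^2/8}$, and therefore
$$\mathbb P\big(\langle g_s,v\rangle>\tfrac14\|v\|_2^2+6\omega\big)\le e^{-3\omega}.$$
There are at most $M(M+1)\le e^{2\omega}$ triples $(s,p,q)$ with $p\in Q_s$ and $q\in\{0\}\cup Q_1\cup\dots\cup Q_s$. With probability at least $1-e^{-\omega}\ge2/3$, all of them satisfy
$$\langle g_s,\chi(q)-\chi(p)\rangle\le\tfrac14\|\chi(q)-\chi(p)\|_2^2+6\omega. \tag{3}$$
Fix an outcome for which both (3) and the conclusion of Lemma 2 hold.

**Consistency of the answers.** Let $q\in Q_t$ and $p\in Q_s$, with $s>t$. By (2) and (3),
$$u_{s,p}(q)\le3h(q)+6\omega-7s\omega\le3h(q)-7t\omega-\omega=u_{t,q}(q)-\omega .$$
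By Lemma 1(iii), $F$ and $F_t$ have the same value and gradient at $q$. Hence the interaction above is the run of the method on $F$.

**Bounding the error.** By Lemma 1(ii),
$$F(\hat y)\ge u_{N,\hat y}(\hat y)-2\omega\ge-7N\omega-2\omega .$$
Let $y^\circ=Rx^\circ$, so that $\|y^\circ\|_2\le1$. Since $|\tanh t-t|\le t^2$ on $[-1,1]$, we have $\langle g_s,\chi(y^\circ)\rangle\le1-R\gamma/3$. Moreover, for $p\in Q_s$,
$$\begin{aligned}
-\langle g_s,\chi(p)\rangle&\le\tfrac14\|\chi(p)\|_2^2+6\omega&&\text{by (3) with }q=0\\
&\le\tfrac12\|\chi(p)-\chi(y^\circ)\|_2^2+\tfrac12+6\omega&&\text{since }\|\chi(y^\circ)\|_2\le1\\
&\le D_h(y^\circ,p)+\tfrac12+6\omega&&\text{by (2).}
\end{aligned}$$
Together with $3h(y^\circ)\le3/2$, these bounds give $u_{s,p}(y^\circ)\le3-\omega-10N\omega$ for every piece. As $\omega\ge1$ and $N\ge2$, we obtain $F(\hat y)-F(y^\circ)\ge N\omega$. Therefore
$$f(\hat x)-f^\star\ge\frac{LN\omega}{36R^2}=\frac{L\gamma^2}{32400\,N\omega}.$$
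Substituting $\gamma$, $N\le2k$ and $\omega\le2\ln(2kB)$ proves the theorem. ∎

## 4 Proof of Theorem 3

We use a smoothed maximum of linear functions with independent random offsets. Loginov et al. [2026] use such offsets against sequential randomized methods, under Euclidean smoothness. The additional point here is that an offset shifts its piece by the same amount at every query of a batch. The information leaked by smoothing can therefore be charged once per round.

Let $N=M=8W$, $\beta=8k\omega$ and $R=33k\omega/\gamma$. Draw $g_s$ as in Lemma 2, and independently draw $b_1,\dots,b_N$ uniformly from $[0,\beta]$. Set
$$u_s(y)=\langle g_s,y\rangle-b_s,\qquad F=\Phi_{\{1,\dots,N\}}(u_1,\dots,u_N),\qquad f(x)=\frac L{2R^2}F(Rx).$$
By Lemma 1, $f\in\mathcal F_L$. We again work in the variable $y=Rx$.

Let $F^{-s}$ be obtained by deleting piece $s$. Run the method on $F$ and on every $F^{-s}$, with the same random seed. Denote the query sets and output of the run on $F^{-s}$ by $Q_t^{-s}$ and $\hat y^{-s}$. They are independent of $(g_s,b_s)$. Define
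$$Z_{s,t}=\max_{q\in Q_t^{-s}}\Big(u_s(q)-\max_{j\ne s}u_j(q)\Big),$$
with $\max\emptyset=-\infty$. Call $s$ *exposed* if $Z_{s,t}>-\omega$ for some $t\le k$.

If $s$ is not exposed, Lemma 1(iii) shows by induction on the rounds that the runs on $F$ and $F^{-s}$ coincide. If $s$ is first exposed in round $t$, the two runs have the same queries up to and including round $t$. There are then two cases.

- If $Z_{s,t}>0$, then $s$ is the unique largest piece at some query of the run on $F$. This happens for at most $W$ indices $s$.
- Otherwise, $Z_{s,t}\in(-\omega,0]$. Since $Z_{s,t}+b_s$ is independent of $b_s$, this event has probability at most $\omega/\beta$ for each pair $(s,t)$.

Thus
$$\sum_{s=1}^N\mathbb P(s\text{ is exposed})\le W+\frac{Nk\omega}\beta=\frac N4 .$$
Fix an index $s$ that is exposed with probability at most $1/4$. By symmetry of $g_s$, we have $\langle g_s,\hat y^{-s}\rangle\ge0$ with probability at least $1/2$. So, with probability at least $\frac12-\frac14-\frac1{50}>\frac15$, the output $\hat y$ on $F$ satisfies $\langle g_s,\hat y\rangle\ge0$ and the conclusion of Lemma 2 holds. On this event,
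$$F(\hat y)\ge-\beta-2\omega\ge-10k\omega,\qquad F(Rx^\circ)\le-R\gamma/3=-11k\omega .$$
Finally, $\gamma^2\ge\omega/N$, because $\ln n\ge2\omega$ and $\omega\le N$. The error, averaged over the seed and the instance, is therefore at least
$$\frac15\cdot\frac{Lk\omega}{2R^2}=\frac{L\gamma^2}{10890\,k\omega}\ge\frac{L}{87120\,kW}.$$
Some instance has at least this expected error. ∎

## 5 Accelerated mirror descent with a trust region

In this section, we describe the algorithm behind both upper bounds. It follows the ball acceleration approach of Carmon et al. [2020], with shortened steps in the spirit of Carmon et al. [2022]. See Carmon et al. [2024] for an entropic version of ball acceleration.

By scaling, assume from now on that $L=1$. Let $\Lambda=\ln n\ge1$, and fix a minimizer $x^\star\in\Delta$. Write
$$\ell_p(x)=f(p)+\langle\nabla f(p),x-p\rangle,\qquad D(u,z)=\sum_i\Big(u_i\ln\frac{u_i}{z_i}-u_i+z_i\Big).$$
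If $Y_1,\dots,Y_m$ are independent centered random vectors, adding them one at a time gives
$$f(q)\le\mathbb Ef\Big(q+\sum_iY_i\Big)\le f(q)+\frac12\sum_i\mathbb E\|Y_i\|_1^2. \tag{4}$$
In particular, centered Gaussian noise with diagonal covariance $\Sigma$ raises the mean of $f$ by at most $\frac12\operatorname{tr}\Sigma$.

---

**Algorithm 1.** Parameters $\kappa,d>0$, initial weight $A\ge0$, initial point $x\in\Delta$.

Initialize $z=w=(1/n,\dots,1/n)$. In each round:

1. Let $a>0$ solve $a^2=\kappa(A+a)$. Set
$$\alpha=\frac a{A+a},\qquad y_u=(1-\alpha)x+\alpha u,\qquad T=\{u\in\Delta:D(u,z)\le d\}.$$
2. From one batch of queries, compute an affine function $\ell\le f$ and a point $u\in\Delta$.
3. For $\theta\ge0$, let $(z_\theta,w_\theta)$ minimize
$$\theta\ell(z')+D(z',z)+D(w',w)\quad\text{over }z'\in\Delta,\ w'\ge z'.$$
If $z_a\in T$, take $\theta=a$. Otherwise, take $\theta\in(0,a)$ with $D(z_\theta,z)=d$, and call the round *short*.
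4. Set $A^+=A+\theta$, $\ x^+=(Ax+\theta u)/A^+$, $\ z^+=z_\theta$, $\ w^+=w_\theta$.

---

In step 3, the minimizer has positive coordinates, since the entropy has infinite slope at zero. Minimizing over $w'$ gives $w_\theta=\max(w,z_\theta)$ coordinatewise. Hence $w$ is nondecreasing, $w\ge z$, and $\|w\|_1$ grows by at most $1$ per round. The remaining objective is strongly convex in $z'$. So $z_\theta$ is continuous in $\theta$ and equals $z$ at $\theta=0$, and the step is well defined.

By Pinsker's inequality,
$$\|y_u-y_z\|_1^2\le2\alpha^2d\qquad(u\in T). \tag{5}$$
We also have $\alpha^2(A+a)=\kappa$, and $\alpha$ is nonincreasing from round to round. Each round increases $\sqrt A$ by at most $\sqrt\kappa$, and by at least $\sqrt\kappa/2$ if it is not short. Thus, if at most half of $K$ rounds are short, the final weight satisfies
$$A_K\ge\kappa K^2/16. \tag{6}$$

Let $V=D(x^\star,z)+D(x^\star,w)$, so that initially $V\le2\Lambda$. The log-sum inequality gives $D(x^\star,w)\ge\|w\|_1-1-\ln\|w\|_1$, and hence
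$$\|w\|_1\le2V+2. \tag{7}$$
This is the purpose of $w$: it dominates all past mirror iterates, while its mass is controlled by the energy.

For a convex function $F$, we measure the quality of step 2 by the *defect*
$$\delta_F(\ell,u)=F(y_u)-(1-\alpha)F(x)-\alpha\min_T\ell .$$
It is jointly convex in $(\ell,u)$.

**Lemma 3.** If $\delta_F(\ell,u)\le\eta$, then
$$A^+(F(x^+)-f^\star)+V^+\le A(F(x)-f^\star)+V-d\,\mathbf 1_{\rm short}+\frac\theta\alpha\eta .$$
Moreover, $\theta/\alpha\le\kappa/\alpha^2$.

*Proof.* Let $\lambda=\theta/a$. Since $A^+x^+=(1-\lambda)Ax+\lambda(A+a)y_u$,
$$\begin{aligned}
A^+F(x^+)&\le(1-\lambda)AF(x)+\lambda(A+a)F(y_u)&&\text{by convexity}\\
&\le AF(x)+\theta\ell(z^+)+\theta\eta/\alpha&&\text{since }z^+\in T.
\end{aligned}$$
The pair $(x^\star,x^\star)$ is feasible in step 3. The optimality condition and the three-point identity for $D$ give
$$\theta\ell(z^+)+D(z^+,z)+D(w^+,w)+V^+\le\theta\ell(x^\star)+V .$$
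Add the two inequalities and use $\ell(x^\star)\le f^\star$. The last claim follows from $\theta\le a$. ∎

## 6 Proof of Theorem 2

We implement step 2 using Maurey's empirical method [Pisier, 1981].

**Lemma 4.** For every integer $m\ge1$, a deterministic batch of at most $(2n)^m$ queries yields $\ell\le f$ and $u\in T$ with $\delta_f(\ell,u)\le16\alpha^2d/m$.

*Proof.* Let $\varrho=\alpha\sqrt{2d}$. Query all points $y_z+\frac1m\sum_{j=1}^mZ_j$ with $Z_j\in\{\pm\varrho e_1,\dots,\pm\varrho e_n\}$. Let $\hat f$ be the maximum of the resulting tangent planes.

Fix $u\in T$. By (5), we can draw the $Z_j$ independently with mean $y_u-y_z$. The resulting query point $P$ has mean $y_u$. By convexity,
$$\ell_P(y_u)=2f(P)-\ell_P(2P-y_u)\ge2f(P)-f(2P-y_u).$$
The vector $2(P-y_u)$ is a sum of $m$ independent centered vectors of norm at most $4\varrho/m$. Taking expectations and using (4),
$$\hat f(y_u)\ge f(y_u)-8\varrho^2/m .$$

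Now let $u$ minimize $\hat f(y_u)$ on $T$. By the minimax theorem, some convex combination $\ell$ of the tangent planes satisfies
$$\hat f(y_u)=\min_{u'\in T}\ell(y_{u'})\le(1-\alpha)f(x)+\alpha\min_T\ell .$$
The last two displays prove the claim. ∎

*Proof of Theorem 2.* If $B<2n$, use (1). Otherwise, let $m=\lfloor\ln B/\ln(2n)\rfloor$, and run Algorithm 1 with $A=0$, $\kappa=m/64$ and $d=8\Lambda/k$. By Lemma 4, the error term in Lemma 3, with $F=f$, is at most $d/4$. If $N_{\rm sh}$ is the number of short rounds, summing gives
$$A_k(f(x_k)-f^\star)+dN_{\rm sh}\le2\Lambda+kd/4=4\Lambda .$$
Thus $N_{\rm sh}\le k/2$, and (6) yields $f(x_k)-f^\star\le4096\Lambda/(mk^2)$. Since $m\ge c\ln(nB)/\ln n$, the theorem follows. ∎

## 7 Proof of Theorem 4

We now implement step 2 by reweighting Gaussian samples, following Carmon et al. [2023]. The covariance is adapted to $w$, so the smoothing error depends on $\|w\|_1$ rather than on $n$. In a given round, define
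$$\Sigma=4\alpha^2d\operatorname{diag}(w),\qquad S=\operatorname{tr}\Sigma\ge4\alpha^2d,\qquad F(q)=\mathbb Ef(q+\zeta),\quad\zeta\sim\mathcal N(0,\Sigma).$$
By (4), $f\le F\le f+S/2$.

**Lemma 5.** Suppose $\alpha\le1/2$ and $m\ge1$. A randomized batch of $m+2$ queries yields $\ell\le f$ and $u\in T$ with
$$\delta_F(\ell,u)\le\tfrac12\alpha^2d^2+2\alpha S+\eta',$$
where $\eta'\ge0$ and $\mathbb E\eta'\le C_1S/\sqrt m$ for an absolute constant $C_1$.

*Proof.* Write $y=y_z$. Query $x$, $y$, and $p_j=y+\zeta_j$ for $j\le m$, where the $\zeta_j\sim\mathcal N(0,\Sigma)$ are independent. Let $\phi=f-\ell_y\ge0$, and let $u_0$ minimize $\ell_y$ on $T$. By (5),
$$F(y_{u_0})\le\ell_y(y_{u_0})+\alpha^2d+S/2 .$$
Since $\ell_y(x)\le F(x)-\phi(x)$, we obtain
$$\delta_F(\ell_y,u_0)\le S-\phi(x)/2. \tag{8}$$
If $\phi(x)\ge2S$, return $(\ell_y,u_0)$. Assume from now on that $\phi(x)<2S$.

**Moments of $\phi$.** As $\phi$ is nonnegative and $1$-smooth, $\|\nabla\phi\|_\infty^2\le2\phi$. Thus $\sqrt\phi$ is $1$-Lipschitz in $\ell_1$. Since $\|\Sigma^{1/2}\xi\|_1\le\sqrt S\|\xi\|_2$, the variable $\sqrt{\phi(q+t\zeta)}$ is a $t\sqrt S$-Lipschitz function of a standard Gaussian vector. Its mean is at most $(\phi(q)+t^2S/2)^{1/2}$ by (4). Gaussian concentration therefore gives
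$$\|\phi(q+t\zeta)\|_{L^4}\le CS\qquad\text{if }\phi(q)\le16S,\ \ 1\le t\le2. \tag{9}$$

**Reweighting.** For $u\in T$, let $\tilde u=\min(u,2z)$ coordinatewise. For $t\ge0$, the function $t\ln t-t+1$ is at least $\frac14\min\{1,(t-1)^2\}$ and at least $t-2$. Consequently,
$$\sum_i\frac{(\tilde u_i-z_i)^2}{z_i}\le4d,\qquad\|u-\tilde u\|_1\le d. \tag{10}$$
Let $G_j=\nabla\phi(p_j)$ and $\nu=\sqrt{d/(mS)}$. Without further queries, compute for $j=1,\dots,m$
$$\begin{aligned}
u_j&=\arg\min_T\Psi_j,&\Psi_j(u)&=j\langle\nabla f(y),u\rangle+\sum_{i<j}r_i\langle G_i,u\rangle+D(u,z)/\nu,\\
v_j&=\alpha(\tilde u_j-z),&r_j&=\exp\big(v_j^\top\Sigma^{-1}\zeta_j-\tfrac12v_j^\top\Sigma^{-1}v_j\big).
\end{aligned}$$
Let $\mathbb E_j$ denote expectation given $\zeta_1,\dots,\zeta_{j-1}$, which determine $u_j$. By (10) and $w\ge z$, we have $v_j^\top\Sigma^{-1}v_j\le1$. Hence
$$\mathbb E_jr_j=1,\qquad\mathbb E_jr_j^2\le e,\qquad\mathbb E_jr_j^4\le e^6 .$$
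Under the conditional law weighted by $r_j$, the vector $\zeta_j-v_j$ is distributed as $\mathcal N(0,\Sigma)$.

Let $\tau_j=\ell_{p_j}-\ell_y$ be the tangent plane of $\phi$ at $p_j$, and set
$$\ell'=\ell_y+\frac1m\sum_jr_j\tau_j,\qquad u'=\frac1m\sum_ju_j .$$
We apply the usual dual averaging argument. Put $\Psi_j^+=\Psi_j+r_j\langle G_j,\cdot\rangle$ and $\Psi_0^+=D(\cdot,z)/\nu$. Since $\Psi_j$ is $1/\nu$-strongly convex in $\ell_1$ on $T$,
$$\min_T\Psi_j^+\ge\min_T\Psi_{j-1}^++\langle\nabla f(y)+r_jG_j,u_j\rangle-\frac\nu2r_j^2\|G_j\|_\infty^2 .$$
Summing, and using $D(\cdot,z)\le d$ on $T$, gives
$$\min_T\ell'\ge\frac1m\sum_j\big(\ell_y(u_j)+r_j\tau_j(u_j)\big)-\mathcal R,\qquad \mathcal R=\frac d{m\nu}+\frac\nu{2m}\sum_jr_j^2\|G_j\|_\infty^2. \tag{11}$$
By (9), $\mathbb E_j[r_j^2\|G_j\|_\infty^2]\le CS$. Thus $\alpha\,\mathbb E\mathcal R\le C\alpha\sqrt{dS/m}\le CS/\sqrt m$.

**Bounding the tangent planes.** We next bound $\alpha\tau_j(u_j)$ from below by a variable of small variance. Let $q_j=x+(\zeta_j-v_j)/(1-\alpha)$, so that $p_j=(1-\alpha)q_j+\alpha\tilde u_j$. Since $\tau_j\le\phi$, with equality at $p_j$,
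$$\alpha\tau_j(u_j)\ge X_j:=\phi(p_j)-(1-\alpha)\phi(q_j)+\alpha\langle G_j,u_j-\tilde u_j\rangle. \tag{12}$$
By (5), both $\|v_j\|_1$ and $\alpha\|u_j-\tilde u_j\|_1$ are at most $\sqrt S$. In particular,
$$\phi\big(x-v_j/(1-\alpha)\big)\le(\sqrt{2S}+2\sqrt S)^2\le16S .$$
So (9) controls all three terms of $X_j$, and Cauchy–Schwarz gives $\mathbb E_j(r_jX_j)^2\le CS^2$.

Let $\bar\phi=F-\ell_y$, which is $1$-smooth. The change of measure gives
$$\mathbb E_j[r_jX_j]=\bar\phi(y_{\tilde u_j})+\langle\nabla\bar\phi(y_{\tilde u_j}),y_{u_j}-y_{\tilde u_j}\rangle-(1-\alpha)\,\mathbb E\phi\Big(x+\frac\zeta{1-\alpha}\Big).$$
By (10), the first two terms sum to at least $\bar\phi(y_{u_j})-\alpha^2d^2/2$. By (4), the last expectation is at most $\bar\phi(x)+\frac S2((1-\alpha)^{-2}-1)$. Using $\alpha\le1/2$, we obtain
$$\alpha\ell_y(u_j)+\mathbb E_j[r_jX_j]\ge F(y_{u_j})-(1-\alpha)F(x)-\tfrac12\alpha^2d^2-2\alpha S. \tag{13}$$
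Combining (11), (12) and (13) with the convexity of $F$,
$$\delta_F(\ell',u')\le\tfrac12\alpha^2d^2+2\alpha S+\alpha\mathcal R+\Big|\frac1m\sum_j\big(r_jX_j-\mathbb E_j[r_jX_j]\big)\Big|. \tag{14}$$
The last term has expectation at most $CS/\sqrt m$, by orthogonality of martingale differences.

**Making the plane a minorant.** Let $\bar r=\frac1m\sum_jr_j$ and $\mu=\min\{1,1/\bar r\}$. Return
$$(\ell,u)=\mu(\ell',u')+(1-\mu)(\ell_y,u_0).$$
Then $\ell=(1-\mu\bar r)\ell_y+\frac\mu m\sum_jr_j\ell_{p_j}$ is a convex combination of tangent planes, so $\ell\le f$. By convexity of the defect and (8), $\delta_F(\ell,u)$ is at most the right side of (14) plus $(1-\mu)S$. Finally,
$$\mathbb E(1-\mu)\le\mathbb E|\bar r-1|\le\sqrt{e/m},$$
which proves the lemma. ∎

*Proof of Theorem 4.* Let $q=\lceil\log_2k\rceil$. If $k<9$ or $B<6q$, the claim follows from (1). Otherwise, set
$$K=\lfloor(k-1)/2\rfloor\ge4,\qquad m=\lfloor B/q\rfloor-2\ge B/(2q).$$
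Use (1) for $K$ rounds to find $x_0$ with $f(x_0)-f^\star\le4\Lambda/K^2$. From $x_0$, run $K$ rounds of Algorithm 1, using Lemma 5 and the parameters
$$A_0=K^2,\qquad d=\frac{96\Lambda}K,\qquad \kappa=\frac1{4d\Gamma},\qquad\text{where }\ \Gamma=2+16\ln K+\frac{4C_1K}{\sqrt m}.$$
Since $\Gamma\ge24$, we have $\kappa d\le1/96$ and $\kappa\le K$. Therefore $\alpha^2\le\kappa/K^2\le1/4$ in every round. Also $A_K\le(K+K\sqrt\kappa)^2\le4K^3$, so $\ln(A_K/A_0)\le2\ln K$.

Consider the energy
$$E_t=A_t(F_t(x_t)-f^\star)+V_t\ge V_t,$$
where $F_t$ is the smoothing defined by the state after $t$ rounds. Initially, $E_0\le6\Lambda+2\kappa d\|w_0\|_1$.

By Lemma 5 and the identity $\alpha^2(A+a)=\kappa$, the error term of Lemma 3 is at most
$$\frac{\kappa d^2}2+8\kappa d\|w_t\|_1\ln\frac{A_{t+1}}{A_t}+\frac\kappa{\alpha^2}\eta' .$$
Here we used $\theta/(A_t+a)\le\ln(A_{t+1}/A_t)$. The conditional mean of the last term is at most $4C_1\kappa d\|w_t\|_1/\sqrt m$.

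We must also account for the change in smoothing. Since $\alpha$ is nonincreasing,
$$\Sigma_{t+1}\preceq\Sigma_t+4\alpha^2d\operatorname{diag}(w_{t+1}-w_t).$$
By (4), replacing $F_t$ with $F_{t+1}$ adds at most $2\kappa d(\|w_{t+1}\|_1-\|w_t\|_1)$ to the energy.

Summing over the rounds, and using $w_t\le w_K$,
$$\begin{aligned}
\mathbb E[E_K+dN_{\rm sh}]&\le6\Lambda+\tfrac12K\kappa d^2+\kappa d\,\Gamma\,\mathbb E\|w_K\|_1\\
&\le6\Lambda+\tfrac12\Lambda+\tfrac12\mathbb EE_K+\tfrac12&&\text{by (7).}
\end{aligned}$$
The expectations are finite because $\|w_K\|_1\le K+1$. Hence $\mathbb E[\frac12E_K+dN_{\rm sh}]\le7\Lambda$. By Markov's inequality, with probability at least $1/2$ we have both $E_K\le28\Lambda$ and $N_{\rm sh}\le K/2$. On this event, (6) gives
$$f(x_K)-f^\star\le\frac{448\Lambda}{\kappa K^2}\le C\Lambda^2\Big(\frac1{K^2\sqrt m}+\frac{\ln K}{K^3}\Big).$$

To obtain a bound in expectation, run $q$ independent copies from $x_0$ in parallel. This uses at most $B$ queries per round. In one last round, evaluate their outputs and $x_0$, and return the best point. All copies fail with probability at most $1/k$, and the error is then at most $4\Lambda/K^2$. Since $m\ge B/(2q)$ and $B\le k^2$, the expected error is at most $C\Lambda^2\ln(2k)/(k^2\sqrt B)$. ∎

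## 8 Conclusion

In high dimension, the $k^{-2}$ rate of accelerated entropic descent cannot be improved polynomially by deterministic batches of polynomial size. Randomized batches do improve it, but they must use polynomially more queries in total to reach the same accuracy.

Two questions remain open. First, we have not determined the exact randomized cost of a speedup $s$: in the regime of the table, it lies between $s^2$ and $s^4$ queries per round, up to logarithmic factors. Second, our lower bounds apply in particular to methods that query only in the simplex, whereas both upper bounds use queries outside it. We have not shown that the same batch sizes suffice with feasible queries.

## References

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.

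Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. NeurIPS, 2022.

Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford and K. Tian. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023. arXiv:2301.00457.

Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. SODA, 2024.

J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. Journal of Machine Learning Research, 21(5):1–31, 2020. arXiv:1811.01903.

J. C. Duchi, P. L. Bartlett and M. J. Wainwright. Randomized smoothing for stochastic optimization. SIAM Journal on Optimization, 22(2):674–701, 2012.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. Journal of Complexity, 31(1):1–14, 2015.

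W. Krichene, A. M. Bayen and P. L. Bartlett. Accelerated mirror descent in continuous and discrete time. NIPS, 2015.

T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. Journal of Complexity, 10(4):451–463, 1994.

Yu. Nesterov. Smooth minimization of non-smooth functions. Mathematical Programming, 103(1):127–152, 2005.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1981.
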